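\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cs}{C_{\mathrm{sum}}}
\newcommand{\Pex}{\Psi_{\mathrm{ex}}}
\begin{document}

\title{A Square-Root Law for the Sum-Rate Loss of Exhaustive Message Splitting on $K$-Receiver Broadcast Channels with Polynomial-Size Output Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far Marton-type inner bounds can be from capacity on $K$-receiver discrete memoryless broadcast channels (DM-BCs) with private messages. The input alphabet is any finite set, each output alphabet has at most $q$ letters, and $L=\ln(Kq)$. We prove that $K$ independent codebooks, without message splitting or binning, always achieve a fraction $\Omega(1/(\sqrt K L^4))$ of the sum capacity. In the other direction, we construct channels with $q=2K$ and sum capacity $\Omega(\sqrt K)$ on which the exhaustive message splitting bound of Tang, Xie and Wu, with its $2^K-1$ codebooks, has sum rate $O(\ln K)$. Hence, for $K\le q\le\exp(K^{o(1)})$, the worst-case ratio of the sum capacity to the sum rate of that bound is $K^{1/2+o(1)}$. For small output alphabets we prove more: independent codebooks achieve the whole capacity region scaled by $\Omega(1/(qL^4))$. For fixed $q$, this determines the capacity region of every DM-BC within a factor $O(\ln^4K)$. The proofs use a new single-letter outer bound and a connection between broadcast rates and the fat-shattering dimension.
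\end{abstract}

\section{Introduction}

The simplest general code for the broadcast channel, due to Cover~\cite{Cover} and van der Meulen~\cite{vdM}, gives each receiver its own independent codebook and transmits a letter-by-letter function of the chosen codewords. Marton~\cite{Marton} improved it by using binning to make the codewords dependent. Huang, Liu and Liu~\cite{HLL} recently showed that Marton's region can be strictly smaller than the capacity region for two receivers. Salek and Smith~\cite{SS} gave an exact two-receiver formula, whose auxiliary alphabets cannot in general be bounded in terms of the channel.

For $K$ receivers, Tang, Xie and Wu~\cite{TXW} extended Marton's scheme by \emph{exhaustive message splitting}. There is one codebook for each nonempty set of receivers, and all codewords are chosen jointly typical. Romero and Varanasi~\cite{RV20} developed a related framework for general message sets. Padakandla and Pradhan~\cite{PP} showed that coset codes can outperform splitting, superposition and binning when $K=3$. These works do not say how much of the capacity such schemes can miss. Time division loses at most a factor $K$, and we are not aware of a published guarantee of smaller order for general channels. Approximation results have concerned particular families, such as fading channels~\cite{TY}.

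In this paper we bound the loss in terms of $K$ and the output alphabet size $q$. Up to powers of $\ln(Kq)$, the worst-case ratio of the sum capacity to the sum rate of exhaustive splitting is at most $\min\{\sqrt K,q\}$ and at least $\sqrt{\min\{K,q\}}$. The two bounds meet when $q\ge K$, and also when $q$ is polylogarithmic in $K$. The upper bound already holds for independent codebooks. In these two ranges, therefore, splitting and binning improve the worst-case sum-rate guarantee by at most powers of $\ln(Kq)$.

Two difficulties arise in the $\sqrt K$ bound. First, when a block code is reduced to one letter, each message has to be accompanied by its receiver's other outputs, and the resulting auxiliary random variables (RVs) can be strongly dependent. We condition on a genie chosen by a variational principle. After this, the $K$ auxiliary RVs together carry at most $\beta$ times the entropy of any function of the input, in the sense of \eqref{eq:spread} below. The genie costs only a fraction $1/\beta$ of the sum of the single-user capacities. Second, this weak independence does not make the cost of binning small, so these RVs cannot be used in a code directly. We show instead that if they are informative, then the channel contains a large shattered set, and a shattered set is a code with independent codebooks.

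The lower bound comes from a channel on which a receiver learns about its message when two of its observations happen to carry the same random index. By the birthday effect this takes about $\sqrt K$ channel uses, and the single-letter scheme cannot exploit it.

\subsection{Notations}
Logarithms are natural unless a base is shown. We write $\mc K=\{1,\dots,K\}$, and $V_{\mc T}=(V_k:k\in\mc T)$ for $\mc T\subseteq\mc K$. All RVs take finitely many values. The relation $A\lesssim B$ means $A\le cB$ for an absolute constant $c$. Throughout, $K\ge2$, $q\ge2$ and
\[
L\triangleq\ln(Kq).
\]

\section{Channel Model}

A $K$-receiver DM-BC has a finite input alphabet $\mc X$, output alphabets $\mc Y_k$ with $|\mc Y_k|\le q$, and a transition pmf with marginals $W_k(y|x)$. No bound is placed on $|\mc X|$. The messages $M_1,\dots,M_K$ are independent, and $M_k$ is uniform on $\lceil e^{nR_k}\rceil$ values. The encoder maps them to $X^n$, and receiver $k$ estimates $M_k$ from $Y_k^n$. A rate tuple is achievable if the average error probability can be made to vanish as $n\to\infty$.

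The capacity region $\mc C$ is the closure of the set of achievable tuples. We write $\Cs$ for the maximum of $\sum_kR_k$ over $\mc C$, and $C_k=\max_{p(x)}I(X;Y_k)$. In every single-letter expression, the outputs depend on the auxiliary RVs only through $X$.

\section{Preliminary}

\subsection{The two inner bounds}
Let $\mc I$ be the closed convex hull of the nonnegative tuples satisfying $R_k\le I(U_k;Y_k)$ for some \emph{independent} $U_1,\dots,U_K$ and some function $X=f(U_1,\dots,U_K)$. Independent random codebooks show that $\mc I\subseteq\mc C$. For positive weights $\mu=(\mu_k)$, put
\[
\Psi(\mu)\triangleq\max_{R\in\mc I}\sum_k\mu_kR_k,\qquad \Psi\triangleq\Psi(1,\dots,1).
\]
Clearly $\Psi(\mu)\ge\mu_kC_k$ for each $k$. We assume $\Psi>0$, since otherwise $\mc C=\{0\}$.

Let $\Pex$ be the supremum of the sum rate over the exhaustive splitting region of \cite[Theorem 1]{TXW}. That region has an RV $U_{\mc S}$ for each nonempty $\mc S\subseteq\mc K$. Taking the singleton RVs independent and all others constant gives $\Psi\le\Pex$.

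We need one further property. Let $V_k=(U_{\mc S}:k\in\mc S)$ collect the RVs decoded by receiver $k$. For a permutation $\pi$, let $\mc T_i=\{\pi(1),\dots,\pi(i)\}$, and let $A_i$ consist of the $U_{\mc S}$ with $\pi(i)\in\mc S$ and $\mc S\cap\mc T_{i-1}\ne\emptyset$. After cancellation, the sum-rate constraint of \cite[Theorem 1]{TXW} for $\pi$ reads
\[
\sum_kR_k\le H(V_{\mc K})-\sum_{i=1}^KH(V_{\pi(i)}\mid Y_{\pi(i)},A_i).
\]
Since $A_i$ is part of $V_{\mc T_{i-1}}$, the chain rule gives
\begin{equation}\label{eq:perm}
\sum_kR_k\le\sum_{i=1}^KI(V_{\pi(i)};Y_{\pi(i)}\mid V_{\mc T_{i-1}})\qquad\text{for every }\pi .
\end{equation}

\subsection{Entropy and shattering}
Let $d(a,b)=a\ln(a/b)-a+b$. We use the elementary inequalities
\begin{equation}\label{eq:d}
d(a,b)\ge(\sqrt a-\sqrt b)^2,\qquad \frac{(a-b)^2}{2\max\{a,b\}}\le d(a,b)\le\frac{(a-b)^2}{b}.
\end{equation}
For a nonnegative RV $F$, put $\Ent(F)=\E\,d(F,\E F)$, with $\Ent(0)=0$. Then
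\[
I(U;Y_k)=\sum_y\Ent\big(\E[W_k(y|X)\mid U]\big).
\]
The functional $\Ent$ is homogeneous, and it is subadditive by the log-sum inequality. If $F$ is a function of independent RVs $\sigma_1,\sigma_2,\dots$, then $\Ent(F)\ge\sum_j\Ent(\E[F|\sigma_j])$. This is the superadditivity of divergence from a product measure.

Let $\phi:\Omega\times\mc X\to\mathbb R$ with $\Omega$ finite. A set $S\subseteq\Omega$ is \emph{$\gamma$-shattered} if there are levels $r(\omega)$ such that, for every $\sigma\in\{0,1\}^S$, some $x_\sigma\in\mc X$ satisfies
\[
\phi(\omega,x_\sigma)\le r(\omega)\ \text{ if }\sigma_\omega=0,\qquad \phi(\omega,x_\sigma)\ge r(\omega)+\gamma\ \text{ if }\sigma_\omega=1 .
\]
The largest size of such a set is the fat-shattering dimension at scale $\gamma$. We call $\phi$ \emph{$a$-thin} if this dimension is at most $a/\gamma^2$ for every $\gamma>0$. Singleton sets show that each $\phi(\omega,\cdot)$ then has oscillation (maximum minus minimum) at most $\sqrt a$.

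\begin{lem}\label{lem:shatter}
Let $\lambda_{k,y}:\mc X\to[0,\infty)$ for $k\in\mc K$ and $y\in\mc Y_k$. Suppose that
$\sum_{k,y}\Ent(\E[\lambda_{k,y}(X)|U_k])\le a$
whenever $U_1,\dots,U_K$ are independent and determine $X$. Then
\begin{equation}\label{eq:phi}
\phi\big((k,E),x\big)=\Big(\sum_{y\in E}\lambda_{k,y}(x)\Big)^{1/2},\qquad k\in\mc K,\ E\subseteq\mc Y_k,
\end{equation}
is $4a$-thin.
\end{lem}
\begin{proof}
Let $S$ be $\gamma$-shattered. Choose $\sigma$ uniformly, set $X=x_\sigma$, and let $U_k$ consist of the bits $\sigma_\omega$ with $\omega$ of the form $(k,E)$. The two properties of $\Ent$ above give
\[
a\ge\sum_{\omega=(k,E)\in S}\ \sum_{y\in E}\Ent\big(\E[\lambda_{k,y}(X)|\sigma_\omega]\big)\ge\sum_{\omega\in S}\Ent(F_\omega),\qquad F_\omega=\E[\phi(\omega,X)^2|\sigma_\omega].
\]
The two equally likely values of $\sqrt{F_\omega}$ differ by at least $\gamma$. By \eqref{eq:d}, $\Ent(F_\omega)\ge\Var\sqrt{F_\omega}\ge\gamma^2/4$.
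\end{proof}

The next lemma is a form of the sup-norm entropy bound of Rudelson and Vershynin~\cite{RuV}. It is essential for Theorem~\ref{thm:sqrt} that $\ln N$ appears only to the first power.

\begin{lem}\label{lem:pack}
Let $\phi$ be $72$-thin, and let $\Omega_0\subseteq\Omega$ have at most $N$ elements, $N\ge1$. Suppose that any two distinct $x,x'\in A\subseteq\mc X$ satisfy $|\phi(\omega,x)-\phi(\omega,x')|>\delta$ for some $\omega\in\Omega_0$. Then
\[
\ln|A|\lesssim\delta^{-2}(\ln\ln 8N)^2\ln(2+N/\delta).
\]
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

\section{Main Results}

\begin{thm}\label{thm:sqrt}
Every $K$-receiver DM-BC with output alphabets of size at most $q$ satisfies
\[
\Cs\lesssim L^4\Big(\Psi\sum_{k}C_k\Big)^{1/2}\le L^4\sqrt K\,\Psi .
\]
\end{thm}
\begin{proof}
Put $\Sigma=\sum_kC_k\le K\Psi$. If $\Sigma\le L^8\Psi$, the claim follows from $\Cs\le\Sigma$. Otherwise apply Lemmas~\ref{lem:outer} and~\ref{lem:round} below with $\beta=(\Sigma/(L^8\Psi))^{1/2}$.
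\end{proof}

Equivalently, if some code attains a fraction $\rho$ of $\sum_kC_k$, then independent codebooks attain a fraction $\Omega(\rho^2/L^8)$ of it.

To state the two lemmas, call a joint law of $(U_1,\dots,U_K,X)$ \emph{$\beta$-spread} if
\begin{equation}\label{eq:spread}
\sum_kI(J;U_k)\le\beta H(J)\qquad\text{for every function $J$ of $X$}.
\end{equation}
Independent $U_k$ are $1$-spread, and every law is $K$-spread. Let $\Phi(\beta)$ be the supremum of $\sum_kI(U_k;Y_k)$ over $\beta$-spread laws.

\begin{lem}[Outer Bound]\label{lem:outer}
For every $\beta\ge1$, we have $\Cs\le\beta^{-1}\sum_kC_k+\Phi(\beta)$.
\end{lem}

\begin{lem}[Comparison with Independent RVs]\label{lem:round}
For every $\beta\ge1$, we have $\Phi(\beta)\lesssim\beta L^8\Psi$.
\end{lem}

Both lemmas are proved in Section~\ref{sec:sqrt}. When $q$ is small, a different converse gives a much better factor, and gives it for the whole region.

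\begin{thm}\label{thm:region}
There is an absolute constant $c$ such that every $K$-receiver DM-BC with output alphabets of size at most $q$ satisfies
\[
\mc I\subseteq\mc C\subseteq c\,qL^4\cdot\mc I .
\]
\end{thm}
\begin{proof}
We replace the receivers by less noisy ones that form a degraded chain. See Section~\ref{sec:region}.
\end{proof}

\begin{thm}\label{thm:example}
For every $K\ge2$ there is a $K$-receiver DM-BC with $|\mc X|=2^{K+1}$ and $|\mc Y_k|=2K$ such that
\[
\Cs\ge\frac{\sqrt K}{512},\qquad \Pex\le 64\sum_{i=1}^K\frac1i+8\ln(K+1).
\]
The second bound holds for the sum of any rates that satisfy \eqref{eq:perm} for some RVs $V_1,\dots,V_K$.
\end{thm}
\begin{proof}
See Section~\ref{sec:example}.
\end{proof}

\begin{cor}\label{cor:law}
Let $\Gamma(K,q)$ be the supremum of $\Cs/\Pex$ over $K$-receiver DM-BCs with output alphabets of size at most $q$. Then
\[
\frac{\sqrt{\min\{K,q\}}}{L}\lesssim\Gamma(K,q)\lesssim L^4\min\{\sqrt K,q\}.
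\]
In particular, $\Gamma(K,q)=K^{1/2+o(1)}$ when $K\le q\le\exp(K^{o(1)})$. The same statements hold with $\Psi$ in place of $\Pex$.
\end{cor}
\begin{proof}
The upper bound follows from Theorems~\ref{thm:sqrt} and~\ref{thm:region} and $\Psi\le\Pex$. For the lower bound, use Theorem~\ref{thm:example} with $K'=\min\{K,\lfloor q/2\rfloor\}$ receivers. Give the other receivers constant outputs and put them last in \eqref{eq:perm}. If $K'=1$, use a channel with just one nonconstant output, for which the ratio is $1$.
\end{proof}

\begin{cor}\label{cor:weights}
If the nonzero capacities $C_k$ are within a factor $\kappa$ of each other, then $\mc C\subseteq cL^4\sqrt{K\ln(K\kappa)}\cdot\mc I$ for an absolute constant $c$.
\end{cor}
\begin{proof}
The set $\mc I$ is closed, convex and closed under decreasing rates. It therefore suffices to bound $\sum_k\mu_kR_k$ on $\mc C$ for positive weights with $\Psi(\mu)=1$. Receivers with $\mu_kC_k\le1/K$ contribute at most $1$ in total. The others have $1/K<\mu_kC_k\le1$, so their weights lie in $O(\ln(K\kappa))$ intervals of the form $(s,2s]$. The subchannel formed by the $K_s$ receivers of one interval has $\Psi\le1/s$. By Theorem~\ref{thm:sqrt}, or trivially if $K_s=1$, it contributes $O(L^4\sqrt{K_s})$. Sum these contributions by the Cauchy--Schwarz inequality.
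\end{proof}

\begin{rem}[Scope]
These are results for many receivers. We have not optimized the constants or the powers of $L$. For small $K$, or for $q$ exponential in $K$, the factor $K$ of time division is better than our upper bounds.
\end{rem}

\begin{rem}[Comparison with earlier techniques]
Condition \eqref{eq:spread} is a restricted version of the information form of hypercontractivity~\cite{AG,Nair}. Conditioning to weaken dependence is the idea behind pinning and correlation rounding~\cite{Mon,RT}. Lemma~\ref{lem:round} chains mutual informations, in the spirit of Asadi, Abbe and Verd\'u~\cite{AAV}. Theorem~\ref{thm:region} uses auxiliary receivers, as do Gohari and Nair~\cite{GN}. Its less noisy comparison combines the concavity and $\chi^2$ criteria of \cite{vD,MP} with the randomized multilevel estimator of Rhee and Glynn~\cite{RG}.
\end{rem}

\section{Converse for Theorem~\ref{thm:sqrt}}\label{sec:sqrt}

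\subsection{Proof of Lemma~\ref{lem:outer}}

Fix a code of length $n$ with error probability $\epsilon_n\le1/2$.

\subsubsection{Choice of the genie}
Let $G$ be generated from $X^n$, independently of everything else, by a kernel that minimizes
\begin{equation}\label{eq:genie}
\sum_kI(X^n;Y_k^n|G)+\beta I(X^n;G).
\end{equation}
For an input law $Q$, put $F(Q)=\sum_kI_Q(X^n;Y_k^n)-\beta H(Q)$. Then \eqref{eq:genie} equals $\beta H(X^n)+\E F(P_{X^n|G})$. Since $F$ is continuous on a simplex, Carath\'eodory's theorem shows that a finite-valued minimizer exists.

Comparison with a constant $G$ gives
\begin{equation}\label{eq:cost}
I(X^n;G)\le\frac n\beta\sum_kC_k .
\end{equation}
Now let $g$ have positive probability, and let $J$ be a function of $X^n$. Revealing $J$ in addition to $G$ on the event $\{G=g\}$ changes \eqref{eq:genie} by
\[
\Pr\{G=g\}\Big(\beta H(J|G=g)-\sum_kI(J;Y_k^n|G=g)\Big).
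\]
By minimality this is nonnegative.

Let $\tilde Y_1^n,\dots,\tilde Y_K^n$ be the outputs of a second, conditionally independent transmission of the same $X^n$. We have shown that, given $G=g$, the law of $(\tilde Y_1^n,\dots,\tilde Y_K^n,X_t)$ is $\beta$-spread for every time $t$. The outputs $Y_{k,t}$ depend on these RVs and on $G$ only through $X_t$. Hence
\begin{equation}\label{eq:letter}
\sum_kI(\tilde Y_k^n;Y_{k,t}|G)\le\Phi(\beta).
\end{equation}

\subsubsection{Reduction to one letter}
Replacing $Y_k^{t-1}$ by $\tilde Y_k^{t-1}$ preserves its joint law with $(M_k,G,Y_{k,t})$. Therefore
\[
I(M_k;Y_k^n|G)\le\sum_tI(M_k,\tilde Y_k^{t-1};Y_{k,t}|G)\le\sum_t\Big(I(\tilde Y_k^n;Y_{k,t}|G)+I(M_k;Y_{k,t}|\tilde Y_k^n,G)\Big).
\]
Condition on whether decoder $k$ errs when applied to $\tilde Y_k^n$. This bounds the last mutual information by $h(\epsilon_n)+\epsilon_n\ln q$, where $h$ is the binary entropy function. By Fano's inequality,
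\[
n\sum_kR_k\le I(X^n;G)+\sum_kH(M_k|G)\le I(X^n;G)+\sum_kI(M_k;Y_k^n|G)+o(n).
\]
Substitute \eqref{eq:cost} and \eqref{eq:letter}, divide by $n$, and let $n\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

Put $\eta=1/(Kq)$.

\subsubsection{Normalization}
This step removes any dependence on how noisy the channel is. Let $w_{k,y}(x)=W_k(y|x)/\Psi$. By Lemma~\ref{lem:shatter} with $a=1$, each $\sqrt{w_{k,y}}$ has oscillation at most $2$. Fix $(k,y)$ and let $v=\min_xw_{k,y}(x)$.

If $v\le1$, set $\lambda_{k,y}=w_{k,y}$, which takes values in $[0,9]$. If $v>1$, then $w_{k,y}\le v+8\sqrt v\le9v$, and we set
\[
\lambda_{k,y}=1+(w_{k,y}-v)/\sqrt v\in[1,9].
\]
In the second case, for any joint law of $(U,X)$, \eqref{eq:d} places both $\Ent(\E[w_{k,y}(X)|U])$ and $\Ent(\E[\lambda_{k,y}(X)|U])$ between $1/18$ and $1$ times $\Var(\E[w_{k,y}(X)|U])/v$. Thus, for every joint law, the quantities
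\[
\frac1\Psi\sum_kI(U_k;Y_k)\qquad\text{and}\qquad\Theta\triangleq\sum_{k,y}\Ent\big(\E[\lambda_{k,y}(X)|U_k]\big)
\]
are within a factor $18$ of each other. By Lemma~\ref{lem:shatter}, the function $\phi$ defined from $\lambda$ by \eqref{eq:phi} is $72$-thin. Its oscillations are at most $9$.

Now fix a $\beta$-spread law and restrict $\mc X$ to the support of $X$. We must show $\Theta\lesssim\beta L^8$.

\subsubsection{One output event for each auxiliary value}
Let $\tau(a,b)=(a-b)^2/(a+b)$, with $\tau(0,0)=0$. Fix $k$ and a value $u$ of $U_k$. Write $a_y=\E[\lambda_{k,y}(X)|U_k=u]$ and $b_y=\E\lambda_{k,y}(X)$.

A pair $(k,y)$ with $b_y<\eta$ contributes at most $b_y\ln(9/b_y)\lesssim\eta L$ to $\Theta$. If $b_y\ge\eta$, then
\[
d(a_y,b_y)\lesssim L\,\tau(a_y,b_y).
\]
Indeed, $d\le3\tau$ when $a_y\le2b_y$. When $a_y>2b_y$, we have $d\le a_y\ln(9/\eta)$ and $\tau\ge a_y/6$.

Letters with $|a_y-b_y|\le\eta(a_y+b_y)$ have $\tau\le18\eta^2$. Divide the other letters into $O(L)$ classes, according to the sign of $a_y-b_y$ and the dyadic interval $(\theta,2\theta]$ containing $|a_y-b_y|/(a_y+b_y)$. For a class $E$,
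\[
\tau\Big(\sum_{y\in E}a_y,\sum_{y\in E}b_y\Big)\ge\theta^2\sum_{y\in E}(a_y+b_y)\ge\frac14\sum_{y\in E}\tau(a_y,b_y).
\]
Let $E_k(u)$ be a class maximizing the left side, or the empty set if there is no class. Put $\omega_k(u)=(k,E_k(u))$ and
\[
p_k(u)=\E[\phi(\omega_k(u),X)^2\mid U_k=u],\qquad\bar p_k(u)=\E[\phi(\omega_k(u),X)^2].
\]
The preceding estimates give
\begin{equation}\label{eq:event}
\Theta\lesssim L+L^2\sum_k\E\,\tau\big(p_k(U_k),\bar p_k(U_k)\big).
\end{equation}

\subsubsection{Nested partitions of the input alphabet}
Let $\nu$ be the law of $\omega_k(U_k)$ when $k$ is uniform on $\mc K$, and let $m=\lfloor\log_2(Kq)\rfloor$. We construct functions $J_0,\dots,J_m$ of $x$, with $J_0$ constant and each $J_i$ determining $J_{i-1}$, such that:
\begin{itemize}
\item[(a)] $H(J_i)\lesssim4^iL^3$;
\item[(b)] if $J_i(x)=J_i(x')$, then $\int\exp\big(4^i(\phi(\omega,x)-\phi(\omega,x'))^2\big)\,d\nu(\omega)\lesssim1$;
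\item[(c)] if $J_m(x)=J_m(x')$, then $|\phi(\omega,x)-\phi(\omega,x')|\le\eta$ for every $\omega$.
\end{itemize}
Property (b) holds for $i=0$ because the oscillations are bounded.

First quantize each of the at most $Kq$ numbers $\sqrt{\lambda_{k,y}(x)}\in[0,3]$ with mesh $\eta/\sqrt q$, and call the result $J_*(x)$. It takes $\exp(O(KqL))$ values. By the Euclidean triangle inequality, each $\phi(\omega,\cdot)$ varies by at most $\eta$ on a cell of $J_*$.

Fix $1\le i\le m$. For each dyadic $\delta\in[2^{-i},9]$, put $\ell=32\cdot4^i\delta^2$. Choose a maximal set $A\subseteq\mc X$ whose distinct elements satisfy
\[
\nu\{\omega:|\phi(\omega,x)-\phi(\omega,x')|>\delta\}>e^{-\ell}.
\]
Since $\delta\ge\eta$, these elements lie in different cells of $J_*$, so $\ln|A|\lesssim KqL$.

Suppose $|A|\ge2$, and draw $N=\lceil2e^\ell\ln|A|\rceil$ independent points from $\nu$. A given pair in $A$ differs by more than $\delta$ at one of these points, except with probability at most $|A|^{-2}$. Some sample therefore separates all pairs. We have $\ln N\lesssim\ell+L$. Since $\ell\lesssim(Kq)^2$, also $\ln\ln8N\lesssim L$. Lemma~\ref{lem:pack} gives
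\begin{equation}\label{eq:A}
\ln|A|\lesssim\delta^{-2}L^2(\ell+L)\lesssim4^iL^2+\delta^{-2}L^3 .
\end{equation}

By maximality, each $x$ has a representative in $A$ from which it differs by more than $\delta$ only on a set of $\nu$-measure at most $e^{-\ell}$. Let $J_i$ consist of $J_{i-1}$ and these representatives for all $O(L)$ values of $\delta$. Include $J_*$ in $J_m$, which gives (c). Summing \eqref{eq:A} over $\delta$ and over the levels up to $i$ gives (a), because $Kq\lesssim4^m$.

If $J_i(x)=J_i(x')$, then $|\phi(\cdot,x)-\phi(\cdot,x')|$ exceeds $2\delta$ on a set of measure at most $2e^{-32\cdot4^i\delta^2}$. Splitting its range into $[0,2^{1-i}]$ and the intervals $(2\delta,4\delta]$ bounds the integral in (b) by
\[
e^4+\sum_\delta2e^{-16\cdot4^i\delta^2}\lesssim1 .
\]

\subsubsection{Chaining}
For each fixed $\omega$, define
\[
\phi_i(\omega,x)=\big(\E[\phi(\omega,X)^2\mid J_i(X)=J_i(x)]\big)^{1/2},\qquad g_i=\phi_i-\phi_{i-1}.
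\]
The triangle inequality in $L^2$ gives
\[
(\phi_i(\omega,x)-\phi(\omega,x))^2\le\E\big[(\phi(\omega,X)-\phi(\omega,x))^2\mid J_i(X)=J_i(x)\big].
\]
By (b) and Jensen's inequality, $\int\exp(4^i(\phi_i-\phi)^2)\,d\nu\lesssim1$ for every $x$. Since $g_i^2\le2(\phi_i-\phi)^2+2(\phi_{i-1}-\phi)^2$, convexity of the exponential gives
\begin{equation}\label{eq:subg}
\int\exp\big(4^{i-2}g_i(\omega,x)^2\big)\,d\nu(\omega)\lesssim1\qquad\text{for every }x .
\end{equation}

Fix $k$ and $u$, and abbreviate $\omega=\omega_k(u)$, $p=p_k(u)$ and $\bar p=\bar p_k(u)$. Let $\alpha_i=\E[\phi_i(\omega,X)^2|U_k=u]$. Then $\alpha_0=\bar p$, and $|\sqrt{\alpha_m}-\sqrt p|\le\eta$ by (c).

Let $P$ be the law of $J_i$, and put $r(j)=\Pr\{J_i=j|U_k=u\}/P(j)$. Both $\phi_i(\omega,\cdot)$ and $\phi_{i-1}(\omega,\cdot)$ are functions of $J_i$, and both have second moment $\bar p$ under $P$. Hence
\[
\alpha_i-\alpha_{i-1}=\sum_jP(j)\,(r(j)-1)(\phi_i+\phi_{i-1})\,g_i .
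\]
Define
\[
B_{i,k}(u)=\sum_jP(j)\big(\sqrt{r(j)}-1\big)^2g_i^2 .
\]
Factor $r-1=(\sqrt r-1)(\sqrt r+1)$ and apply the Cauchy--Schwarz inequality:
\[
(\alpha_i-\alpha_{i-1})^2\le4B_{i,k}(u)\sum_jP(j)(r(j)+1)(\phi_i^2+\phi_{i-1}^2)=4B_{i,k}(u)(\alpha_i+\alpha_{i-1}+2\bar p).
\]
It follows that $|\sqrt{\alpha_i+\bar p}-\sqrt{\alpha_{i-1}+\bar p}|\le2\sqrt{B_{i,k}(u)}$. Also $\tau(p,\bar p)\le6(\sqrt{p+\bar p}-\sqrt{2\bar p})^2$. Summing the increments yields
\begin{equation}\label{eq:chain}
\tau(p,\bar p)\lesssim\eta^2+m\sum_{i=1}^mB_{i,k}(u).
\end{equation}

To bound $B_{i,k}$ we use, for $r,z\ge0$,
\begin{equation}\label{eq:young}
(\sqrt r-1)^2z\le(1+\ln K)\,d(r,1)+e^z/K .
\end{equation}
To check it, put $s=(\sqrt r-1)^2\le d(r,1)$. Young's inequality gives $s(z-\ln K)\le s\ln s-s+e^z/K$. If $r\le4$, then $s\le1$ and $s\ln s-s\le0$. If $r>4$, then $1<s\le r$ and $s\ln s-s\le r\ln r-r\le d(r,1)$.

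Apply \eqref{eq:young} with $z=4^{i-2}g_i^2$, average over $j\sim P$ and $u\sim P_{U_k}$, and sum over $k$. The average of $d(r,1)$ is $I(J_i;U_k)$. The exponential terms sum to $O(1)$ by \eqref{eq:subg} and the definition of $\nu$. The spread condition and (a) now give
\[
\sum_k\E B_{i,k}(U_k)\lesssim4^{-i}\Big(L\sum_kI(J_i;U_k)+1\Big)\le4^{-i}\big(\beta LH(J_i)+1\big)\lesssim\beta L^4 .
\]
By \eqref{eq:chain}, the sum over $k$ in \eqref{eq:event} is $O(\beta L^6)$. Thus $\Theta\lesssim\beta L^8$. \qed

\section{Converse for Theorem~\ref{thm:region}}\label{sec:region}

As in Corollary~\ref{cor:weights}, it suffices to prove $\sum_k\mu_kR_k\lesssim qL^4$ for achievable rates and positive weights with $\Psi(\mu)=1$. Number the receivers so that $\mu_1\ge\dots\ge\mu_K$.

\subsection{Construction of the auxiliary receivers}
By Lemma~\ref{lem:shatter}, the function $\phi((k,y),x)=\sqrt{\mu_kW_k(y|x)}$ is $4$-thin. It has at most $Kq$ coordinates $(k,y)$, each with oscillation at most $2$.

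Put $\delta_i=2^{1-i}$ and $i_0=\lceil\log_2(Kq)\rceil$. We choose nested partitions $J_0,J_1,\dots$ of $\mc X$, with $J_0$ trivial, such that every coordinate varies by at most $\delta_i$ on a cell of $J_i$. Let $N_i$ be the number of cells.

For $1\le i\le i_0$, take a maximal set of inputs at pairwise sup-distance greater than $\delta_i/2$, and refine $J_{i-1}$ by assigning each input to a nearest point of this set. Lemma~\ref{lem:pack} gives $\ln N_i\lesssim4^iL^2$. For $i>i_0$, refine $J_{i_0}$ by the dyadic grid of mesh $\delta_i$ in each coordinate. This gives $\ln N_i\lesssim4^{i_0}L^2+Kqi$. Since $\mc X$ is finite, there is an $m>i_0$ such that $J_m(x)$ determines every $W_k(\cdot|x)$.

Set
\[
\rho_i=256\,q(i_0+1)\cdot\begin{cases}4^{-i},&1\le i\le i_0,\\ 2^{-i-i_0},&i>i_0.\end{cases}
\]
Direct summation gives
\begin{equation}\label{eq:rho}
\sum_{i\ge0}\frac{4q\delta_i^2}{\rho_{i+1}}=\frac14,\qquad\sum_{i\ge1}\rho_i\ln N_i\lesssim qL^4 .
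\end{equation}
Auxiliary receiver $k$ draws a level $\Lambda\in\{0,\dots,m\}$, independently of the input, with
\[
\Pr\{\Lambda\ge i\}=\min\{1,\rho_i/\mu_k\},\qquad1\le i\le m,
\]
and observes $Z_k=(\Lambda,J_\Lambda(X))$. For every input law, \eqref{eq:rho} gives
\begin{equation}\label{eq:capZ}
\mu_kI(X;Z_k)\lesssim qL^4 .
\end{equation}

\subsection{$Z_k$ is less noisy than $Y_k$}
Fix $k$. We first show that for every $g:\mc Y_k\to\mathbb R$ there is a function $f$ of $Z_k$ such that, for all $x$,
\begin{equation}\label{eq:est}
\E[f|x]=\E[g|x],\qquad\Var(f|x)\le\Var(g|x).
\end{equation}
Write $P_i=\Pr\{\Lambda\ge i\}$, and let $i_1$ be the largest index with $P_{i_1}=1$. Fix $x$, and put $W=W_k(\cdot|x)$ and $\bar g=\E[g|x]$. Let $w_i(y)$ be the minimum of $W_k(y|\cdot)$ on the $J_i$-cell of $x$. Then $0\le\sqrt W-\sqrt{w_i}\le\delta_i/\sqrt{\mu_k}$, so
\[
\sum_{y:W(y)>0}\frac{(W(y)-w_i(y))^2}{W(y)}\le e_i\triangleq\frac{4q\delta_i^2}{\mu_k}.
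\]
By \eqref{eq:rho}, $\sum_{i=i_1}^{m-1}e_i/P_{i+1}\le1/4$. In particular, for $i_1\le i<m$, the mass $s_i=\sum_yw_i(y)$ is at least $1-\sqrt{e_i}\ge1/2$. Also $w_m=W$.

For $i_1\le i\le m$, define $\hat g_i=s_i^{-1}\sum_yg(y)w_i(y)$. This depends on $x$ only through $J_i(x)$, and $\hat g_m=\bar g$. For $i_1\le i<m$, the Cauchy--Schwarz inequality gives
\[
(\hat g_i-\bar g)^2=s_i^{-2}\Big(\sum_y(g(y)-\bar g)(w_i(y)-W(y))\Big)^2\le4e_i\Var(g|x).
\]
Let $T_i=\mathbf 1\{\Lambda\ge i\}/P_i$, and put
\[
f=\hat g_{i_1}+\sum_{i=i_1+1}^mT_i(\hat g_i-\hat g_{i-1})=\bar g+\sum_{i=i_1}^{m-1}(\hat g_i-\bar g)(T_i-T_{i+1}).
\]
The first expression shows that $f$ is a function of $Z_k$. The $T_i$ form a martingale, so their increments are centered and orthogonal, with $\E(T_{i+1}-T_i)^2\le1/P_{i+1}$. The second expression now gives \eqref{eq:est}.

Next fix an input law $Q$ of full support and a direction $v$ with $\sum_xv(x)=0$. Let $Q_Y,v_Y$ and $Q_Z,v_Z$ be their images under the two channels. The second derivatives of $H(Y_k)$ and $H(Z_k)$ at $Q$ in direction $v$ are $-D_Y$ and $-D_Z$, where
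\[
D_Y=\sum_y\frac{v_Y(y)^2}{Q_Y(y)},\qquad D_Z=\sum_z\frac{v_Z(z)^2}{Q_Z(z)}
\]
and letters of probability zero are omitted. Take $g=v_Y/Q_Y$. By \eqref{eq:est}, $\E f^2\le\E g^2=D_Y$, and
\[
D_Y=\sum_xv(x)\E[g|x]=\sum_zv_Z(z)f(z)\le\sqrt{D_ZD_Y}.
\]
So $D_Y\le D_Z$, and $H(Z_k)-H(Y_k)$ is concave in the input law. Consequently
\[
I(U;Y_k|T)\le I(U;Z_k|T)
\]
whenever the outputs depend on $(U,T)$ only through $X$. Replace $Y_{k,t}$ by $Z_{k,t}$ one time index at a time, taking $U=M_k$ and letting $T$ be the other $n-1$ observations. For every code this gives
\begin{equation}\label{eq:ln}
I(M_k;Y_k^n)\le I(M_k;Z_k^n).
\end{equation}

\subsection{Summing the rates}
Let $F_j(k)=I(X^n;Z_k^n|M_1,\dots,M_j)$. Fano's inequality, \eqref{eq:ln} and the independence of the messages give
\begin{equation}\label{eq:fano}
nR_k\le F_{k-1}(k)-F_k(k)+o(n).
\end{equation}
Put $s=\mu_{k+1}/\mu_k\le1$. Obtain $Z'$ from $Z_{k+1}$ by independently resetting its level to $0$ with probability $1-s$. Since $\min\{1,\rho_i/\mu_k\}\ge s\min\{1,\rho_i/\mu_{k+1}\}$, the level of $Z_k$ stochastically dominates that of $Z'$. The partitions are nested, so $Z'$ is a degraded version of $Z_k$. Writing $M^k=(M_1,\dots,M_k)$, we get
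\[
F_k(k)\ge\sum_tI(X_t;Z'_t|M^k,Z'^{\,t-1})\ge s\sum_tI(X_t;Z_{k+1,t}|M^k,Z_{k+1}^{t-1})=sF_k(k+1).
\]
The second inequality holds because $Z'^{\,t-1}$ is a degraded version of $Z_{k+1}^{t-1}$ and mutual information is concave in the input law.

Thus $\mu_{k+1}F_k(k+1)\le\mu_kF_k(k)$. The weighted sum of \eqref{eq:fano} telescopes to
\[
n\sum_k\mu_kR_k\le\mu_1F_0(1)+o(n),
\]
and \eqref{eq:capZ} completes the proof. \qed

\section{Channel and Coding Scheme for Theorem~\ref{thm:example}}\label{sec:example}

\subsection{The channel}
An input is a pair $x=(a,b)$ with $a\in\{\pm1\}^K$ and $b\in\{0,1\}$. For signs $\xi_{k,s}(a)$ to be chosen, where $k,s\in\mc K$, put
\[
t_{k,s}(a,b)=\xi_{k,s}(a)\,a_k^{\,b}.
\]
Receiver $k$ observes a uniformly random index $S\in\mc K$ together with $t_{k,S}(x)$, whose sign is flipped independently with probability $1/4$.

We choose the signs so that
\begin{equation}\label{eq:table}
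\sum_{k,s}\Big(\sum_{a\in A}t_{k,s}(a,b)\Big)^2\le8K^3\qquad\text{for both }b\text{ and all }A\subseteq\{\pm1\}^K\text{ with }|A|\le K .
\end{equation}
To see that this is possible, draw them independently and uniformly. For fixed $(A,b)$, the $K^2$ inner sums are independent. Each is a sum $\Sigma$ of at most $K$ independent signs, so $\E e^{\Sigma^2/(4K)}\le\sqrt2$. By Markov's inequality, \eqref{eq:table} fails for this pair with probability at most $2^{K^2/2}e^{-2K^2}$. There are at most $2^{K^2+1}$ pairs with $A$ nonempty, and $2^{3K^2/2+1}e^{-2K^2}<1$.

For a function $Q$ on $\mc X$, define the vector
\[
t_k(Q)=K^{-1/2}\Big(\sum_xQ(x)\,t_{k,s}(x)\Big)_{s\in\mc K}.
\]
Its Euclidean norm satisfies $\|t_k(Q)\|\le\|Q\|_1$. Suppose that $0\le Q\le1/K$ and $\sum_xQ(x)\le1$. Then each $Q(\cdot,b)$ is a convex combination of functions $\mathbf 1_A/K$ with $|A|\le K$. By \eqref{eq:table} and the triangle inequality,
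\begin{equation}\label{eq:flat}
\sum_k\|t_k(Q)\|^2\le32 .
\end{equation}

\subsection{Coding scheme}
\subsubsection{Encoding}
Let $D=\lceil\sqrt K\rceil$. To send one coded sign $a_k$ to every receiver $k$, transmit $(a,0)$ in $D$ channel uses and then $(a,1)$ in $D$ channel uses.

\subsubsection{Decoding}
Receiver $k$ looks for a pair of observations, one from each half, with the same index. It multiplies the two signs of the first such pair. The factor $\xi_{k,s}(a)$ cancels, so the product has mean $a_k/4$. If there is no such pair, it outputs a fair sign.

\subsubsection{Analysis}
The number $N$ of matching pairs is a sum of pairwise independent indicators, and $\E N=D^2/K\ge1$. Hence $\Pr\{N>0\}\ge(\E N)^2/\E N^2\ge1/2$. Whatever the other signs are, receiver $k$ therefore sees $a_k$ through one fixed binary symmetric channel with correlation at least $1/8$. Its capacity is at least $1/128$ by Pinsker's inequality. Using a point-to-point code across blocks for each receiver gives
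\[
\Cs\ge\frac K{256D}\ge\frac{\sqrt K}{512}.
\]

\subsection{Upper bound on exhaustive splitting}
Fix any joint law of $(V_1,\dots,V_K,X)$, and let $P_{\mc T}$ be the random posterior of $X$ given $V_{\mc T}$. Write
\[
P_{\mc T}=P_{\mc T}^-+P_{\mc T}^+,\qquad P_{\mc T}^-=\min\{P_{\mc T},1/K\}.
\]
The divergence between two signs with means $u/2$ and $u'/2$, where $|u|,|u'|\le1$, is at most their $\chi^2$ divergence, which is at most $(u-u')^2/3$. Thus, with $k=\pi(i)$,
\begin{align}
I(V_k;Y_k|V_{\mc T_{i-1}})&\le\tfrac13\E\|t_k(P_{\mc T_i})-t_k(P_{\mc T_{i-1}})\|^2\nonumber\\
&\le\E\|t_k(P^-_{\mc T_i})\|^2+\E\|t_k(P^-_{\mc T_{i-1}})\|^2+\E\|P^+_{\mc T_i}-P^+_{\mc T_{i-1}}\|_1^2 .\label{eq:three}
\end{align}

Average over a uniformly random $\pi$. Given the set $\mc T_i$, the receiver $k$ is uniform in it, so by \eqref{eq:flat} the first term averages to at most $32/i$. Given $\mc T_{i-1}$, it is uniform in the complement, so the second term averages to at most $32/(K-i+1)$.

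For the third term, fix $\pi$ and let
\[
\psi(p)=(p+1/K)\ln(1+Kp)-p .
\]
Then $\psi(0)=0$, $\psi'(p)=\ln(1+Kp)$ and $\psi''(p)=1/(p+1/K)$. In particular, $0\le\sum_x\psi(P(x))\le\ln(K+1)$ for every pmf $P$.

Write $P=P_{\mc T_{i-1}}$, $P'=P_{\mc T_i}$ and $\bar P=\max\{P,P'\}$. The difference $P'^+-P^+$ is bounded in absolute value by $|P'-P|$ and vanishes unless $\bar P>1/K$. The sum of $\bar P+1/K$ over that set is at most $4$. By the Cauchy--Schwarz inequality,
\[
\E\|P'^+-P^+\|_1^2\le4\,\E\sum_x\frac{(P'(x)-P(x))^2}{\bar P(x)+1/K}\le8\,\E\sum_x\big(\psi(P'(x))-\psi(P(x))\big).
\]
The last step is Taylor's theorem; the linear term has mean zero because the posteriors form a martingale. These bounds telescope over $i$ to at most $8\ln(K+1)$.

Summing \eqref{eq:three} and averaging \eqref{eq:perm} over $\pi$ proves the theorem. \qed

\section{Conclusion}
We compared Marton-type inner bounds with the capacity of general $K$-receiver DM-BCs with private messages. For $K\le q\le\exp(K^{o(1)})$, the worst-case sum-rate loss is a factor $K^{1/2+o(1)}$, both for exhaustive message splitting and for independent codebooks. For fixed $q$, independent codebooks determine the whole capacity region within a factor $O(\ln^4K)$. For $q$ between these ranges our upper and lower bounds differ polynomially. We do not know whether the sum-rate loss is always at most $\sqrt q$ times a power of $\ln(Kq)$.

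\appendices
\section{Proof of Lemma~\ref{lem:pack}}
The separation argument is that of \cite{RuV}, and the counting argument goes back to Alon, Ben-David, Cesa-Bianchi and Haussler~\cite{ABCH}.

We may assume $\delta<9$, since otherwise $|A|\le1$. Put $b=\lceil\log_2\log_2(8N)\rceil$, $\gamma=\delta/(2b+2)$ and $g=\lfloor\phi/\gamma\rfloor$. Any two distinct elements of $A$ have values of $g$ differing by more than $2b$ at some point of $\Omega_0$.

For nonempty $B\subseteq A$, a \emph{cell of $B$} is a pair $(S,r)$, with $S\subseteq\Omega_0$ and $r\in\mathbb Z^S$, such that every pattern of strict inequalities $g(\omega,x)\lessgtr r(\omega)$, $\omega\in S$, is realized by some $x\in B$. The set $S$ is then $\gamma$-shattered by $\phi$. Let $c(B)$ count the cells, including the empty one. Each $r(\omega)$ has at most $9/\gamma$ possible values, so
\begin{equation}\label{eq:cells}
c(A)\le(1+9N/\gamma)^{72/\gamma^2}.
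\end{equation}

Fix $\omega\in\Omega_0$ and $r_0\in\mathbb Z$. Let $B_-$ and $B_+$ be the parts of $B$ on which $g(\omega,\cdot)<r_0$ and $g(\omega,\cdot)>r_0$, and suppose both are nonempty. A cell common to both cannot involve $\omega$. Adjoining $\omega$ with level $r_0$ turns it, injectively, into a cell of $B$ that is a cell of neither part. Hence
\begin{equation}\label{eq:super}
c(B)\ge c(B_-)+c(B_+).
\end{equation}

We prove $c(B)\ge\sqrt{|B|}$ by induction on $|B|$. It is clear for singletons. If $|B|\ge2$, two independent uniform elements of $B$ are distinct with probability at least $1/2$. So there is an $\omega$ at which their values of $g$ differ by more than $2b$ with probability at least $1/(2N)$.

Let $M$ be an integer median of $g(\omega,\cdot)$ on $B$. Then $|g(\omega,\cdot)-M|>b$ on a fraction at least $1/(4N)$ of $B$. By symmetry, assume that $g(\omega,\cdot)>M+b$ on a fraction at least $1/(8N)$. Let $p_j$ be the fraction on which $g(\omega,\cdot)>M+j$, so that $p_0\le1/2$.

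If $p_{j+1}<p_j^2$ for all $0\le j<b$, then $p_b<2^{-2^b}\le1/(8N)$, a contradiction. Choose $j<b$ with $p_{j+1}\ge p_j^2$, and split at $r_0=M+j+1$. Both parts are nonempty. By \eqref{eq:super} and the induction hypothesis,
\[
c(B)\ge\big(\sqrt{1-p_j}+\sqrt{p_{j+1}}\big)\sqrt{|B|}\ge\sqrt{|B|}.
\]
With \eqref{eq:cells}, this gives $\ln|A|\le144\gamma^{-2}\ln(1+9N/\gamma)$, which implies the lemma. \qed

\end{document}
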